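# Sharp limits of weight tuning for convex selection of fixed effects in linear mixed models with Gaussian regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed effects in a high-dimensional linear mixed model can be selected by a convex program with an $\ell_1$ penalty on the fixed effects and a weighted ridge penalty on the random effects. Jakubík proposed versions with one weight, one weight per variance component, and a full matrix of weights. No rule for choosing them succeeds more often than an oracle that knows the desired model and may try every weight.

In this paper we find sharp thresholds for this oracle. We assume $n\le p$ observations on $p$ independent Gaussian regressors, at most $n/2$ random effects, and models of size $k=p^{\alpha+o(1)}$ with $\alpha<1$ and $k\log p=o(n)$. On pure noise, a prescribed model becomes selectable exactly when the squared Gaussian width of the normalised residuals passes $2k\log(p/k)$. This holds for every family of weights that satisfies an entropy condition, convex or not. For effects of equal size in a balanced random intercept model, we find the exact signal strength needed with $m=O(k\log p)$ weights. Once $m$ is a positive power of $p$, it lies strictly below the strength needed by any procedure that sees only the data.

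## 1 Introduction

Variable selection in high-dimensional linear mixed models (LMM) is commonly based on $\ell_1$ penalisation. The penalised likelihood [2] is not convex, but the variance parameters can be removed from the optimisation by using a proxy for the covariance matrix [3, 4]. Recent work gives sufficient conditions for selection or screening with given or estimated proxies [5, 6]. Jakubík [1] obtains a convex program by putting a ridge penalty on the random effects, and proves sign consistency in fixed dimension under an irrepresentable condition. In the simulations of [1], additional penalisation parameters sometimes increase the number of exact recoveries.

In this paper we ask how far such improvements can go. We call a model *attainable* if some choice of the penalisation parameters selects it exactly, with the prescribed signs. The probability of attainability bounds the success probability of every tuning rule. Under the assumptions of Section 2, which include independent Gaussian regressors and $k=p^{\alpha+o(1)}$, we prove three results.

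- If the response is pure noise, a prescribed model of size $k$ becomes attainable at $\omega^2=2k\log(p/k)$. Here $\omega$ is the Gaussian width of the normalised residuals produced by the allowed weights, and it can be computed without the regressors.
- Suppose that the $k$ true effects have equal standardised size $\zeta\sqrt{2\log p}$. With $m=p^{\mu+o(1)}$ weights and $\mu<\alpha$, the true model is not attainable if
$$\zeta<\sqrt{1-\mu}+\sqrt{\alpha-\mu}.$$
This holds for every random effects design, under very weak bounds on the weights and variances.
- The last bound is sharp in the balanced random intercept model. There we also find the threshold for $m$ of order $k\log p$, where the required signal falls to zero.

For ordinary regression with one parameter, thresholds for the LASSO are known from [7, 8]. The value $1+\sqrt\alpha$, which corresponds to $\mu=0$, is the known boundary of exact recovery [8, 9]. The cost of tuning many parameters has been studied through oracle inequalities and pseudo-dimension [10, 11], and spurious fits by subsets of regressors in [12]. We have found no published threshold for exact selection that lets the number of tuned weights grow.

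The quantity $2k\log(p/k)$ is the Donoho–Tanner threshold [13]. The negative half of our first result uses Gordon's inequality [14] in a familiar way. For convex cones, converses to that inequality are known [15]. They do not apply here, because the residuals need not generate a convex cone (for a grid they form a finite set), and because the signs of the solution depend nonlinearly on the regressors. Our main tool is Lemma 3, which repairs all violated optimality conditions at once by a small random rotation. The general idea of reserving randomness to repair a few constraints is borrowed from work on the perceptron [16].

Section 2 describes the model and the methods. Section 3 gives necessary and sufficient conditions for attainability. We apply them to general designs in Section 4 and to random intercepts in Section 5, and we conclude in Section 6.

## 2 Variable selection

We work with the LMM
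$$Y=X\beta^0+Zu+\varepsilon,$$
where

- $X$ is an $n\times p$ matrix of regressors,
- $Z$ is a fixed $n\times q$ matrix,
- $u\sim\mathcal N(0,D)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I)$ are independent, with $\sigma>0$.

The total noise $\xi=Zu+\varepsilon$ has covariance $V=ZDZ^T+\sigma^2I$. The methods of [1] solve
$$\min_{\beta,u}\ \|Y-X\beta-Zu\|^2+\lambda\|\beta\|_1+u^TWu,\tag{1}$$
with $\lambda>0$ and $W$ in a set $\mathcal W$ of positive definite matrices. The set may consist of the multiples of $I$, of all positive definite matrices, or of the matrices with
$$u^TWu=\sum_{i=1}^m w_i\|u_{(i)}\|^2,\tag{2}$$
where $u_{(i)}$ is the part of $u$ in the $i$-th variance component. Family (2) contains the method with preselected weights, however they are computed.

Minimising over $u$ leaves $(Y-X\beta)^TA(Y-X\beta)+\lambda\|\beta\|_1$, where
$$A=A_W=(I+ZW^{-1}Z^T)^{-1}.$$
With $P=I-ZZ^+$ we have $P\preceq A\preceq I$ and $PA=P$. The vector $A_WY$ is the residual after fitting the random effects alone. We put
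$$y=y_W=\frac{A_WY}{\|A_WY\|},\qquad \omega=\mathrm E_h\sup_{W\in\mathcal W}h^Ty_W,\qquad h\sim\mathcal N(0,I_n).$$
We call $\omega$ the *width*, and define the width of any set of unit vectors in the same way.

Fix $s\in\{-1,0,1\}^p$ with $k\ge1$ nonzero entries, and let $L=\sqrt{2\log p}$. As in the simulations of [1], the effects have equal size:
$$\beta^0=\beta_*s,\qquad \beta_*\sqrt{\operatorname{tr}V^{-1}}=\zeta L.$$
Here $\zeta\ge0$ is a constant, and $\zeta=0$ means pure noise. Throughout, $p\to\infty$ and we assume the following.

**(A1)** The entries of $X$ are independent $\mathcal N(0,1)$ and independent of $\xi$, and $2q\le n\le p$.

**(A2)** $k=p^{\alpha+o(1)}$ with $0\le\alpha<1$, and $k\log p=o(n)$.

**(A3)** Either $q=o(n)$, or for every $\epsilon>0$ the set $\{A_W:W\in\mathcal W\}$ has an $\epsilon$-net of size $e^{o(n)}$ in operator norm.

Changing each $\log w_i$ in (2) by at most $\epsilon$ gives $e^{-\epsilon}A\preceq A'\preceq e^\epsilon A$, so
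$$\|A-A'\|\le e^\epsilon-1.\tag{3}$$
Thus (A3) holds for (2), with any $Z$, if $|\log w_i|\le p$ and $m\log p=o(n)$. We write w.h.p. for "with probability tending to one".

## 3 Sign recovery

**Definition 1.** The model $s$ is *attainable* if, for some $W\in\mathcal W$ and $\lambda>0$, a solution of (1) has $\operatorname{sign}\hat\beta=s$.

By symmetry we take $s=(1,\dots,1,0,\dots,0)$ and split $X=[X_1,X_2]$ accordingly. A subscript $\circ$ on a vector in $\mathbb R^k$ means that its mean has been subtracted. Let
$$g=X_1\mathbf 1/\sqrt k,\qquad X_\circ=X_1(I-\mathbf 1\mathbf 1^T/k).$$
Then $Y=\sqrt k\beta_*g+\xi$, and $(Y,g)$, $X_\circ$, $X_2$ are independent. Given $Y$, the vector $g$ is Gaussian with covariance at most $I$. Its conditional mean $\bar g$ has law $\mathcal N(0,k\beta_*^2(V+k\beta_*^2I)^{-1})$, so
$$\|\bar g\|\le\zeta L\sqrt k+O_P(1).\tag{4}$$
When $\zeta=0$, everything in this section also holds with $Y$ any fixed nonzero vector.

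Write $\lambda=2\theta\|AY\|$, $\tau=\operatorname{tr}A\in[n/2,n]$ and $G=X_1^TAX_1$. Define
$$\eta=X_1^Ty-\theta\mathbf 1,\quad b=G^{-1}\eta,\quad r=y-AX_1b,\quad c^1=\tau b,\quad c^2=X_2^Tr.$$
By the Karush–Kuhn–Tucker conditions, (1) has a solution with signs $s$ if and only if
$$c^1>0\quad\text{and}\quad\|c^2\|_\infty\le\theta.\tag{5}$$
The solution is unique when the last inequality is strict, as it will be in our positive results.

Let $O_1,O_2$ be orthogonal matrices that fix $\mathbf 1$. Replacing $X_i$ by $X_iO_i$ preserves the distribution of the data and leaves $Y,g,r$ unchanged. It replaces $c^i$ by $O_i^Tc^i$, for all $(W,\theta)$ simultaneously. We call this *rotation invariance*.

We use two standard tools. The first is concentration [17]: a 1-Lipschitz function of a Gaussian vector with covariance at most $I$ deviates from its mean by more than $t$ with probability at most $2e^{-ct^2}$. The same holds on a product of two unit spheres with dimensions of order $N_1,N_2$, for the metric $(\sum_iN_i\|U_i-U_i'\|^2)^{1/2}$.

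The second is Gordon's comparison [14]. If $\mathcal T\subset\mathbb R^n$ is a set of unit vectors of width $\omega_{\mathcal T}$, $H$ is an $n\times N$ standard Gaussian matrix and $\Gamma\sim\mathcal N(0,I_N)$, then
$$\mathrm E\sup_{t\in\mathcal T}\|H^Tt\|\le\omega_{\mathcal T}+\sqrt N,\tag{6}$$
$$\mathrm E\inf_{t\in\mathcal T}\max_{\|v\|=1}\big(t^THv-x\|v\|_1\big)\ge\mathrm E\max_{\|v\|=1}\big(\Gamma^Tv-x\|v\|_1\big)-\omega_{\mathcal T}.\tag{7}$$
By Jensen's inequality, (6) remains true for centred Gaussian $H$ with smaller covariance.

**Lemma 1.** *W.h.p., uniformly in $W$ and $\theta\ge0$, we have $\|G-\tau I\|=o(n)$ and*
$$\|c^1-\eta\|=o(\|\eta\|),\qquad\|r-y\|\le(2+o(1))\|\eta\|/\sqrt n,\tag{8}$$
$$\|c^1_\circ\|=(1+o(1))\|X_\circ^Ty\|+O\big(\|X_\circ^TAg\|\,\|\eta\|/n\big),\tag{9}$$
$$k\theta^2+\|c^1\|^2\le(1+o(1))\|X_1^Ty\|^2\quad\text{whenever }c^1\ge0.\tag{10}$$

*Proof.* Since $k=o(n)$, we have $\|X_1\|^2=(1+o(1))n$ w.h.p. If $q=o(n)$, the first claim follows from $X_1^TPX_1\preceq G\preceq X_1^TX_1$. Otherwise, Bernstein's inequality on a $1/4$-net of the unit sphere gives, for fixed $A$ and $\epsilon<1$,
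$$\mathrm P(\|G-\tau I\|>\epsilon n)\le2\cdot9^ke^{-c\epsilon^2n},$$
and we take a union bound over the net in (A3).

The bounds (8) follow directly. Centring the equation $Gb=\eta$ gives
$$X_\circ^TAX_\circ b_\circ=X_\circ^Ty-X_\circ^TAg\;\mathbf 1^Tb/\sqrt k,$$
which yields (9). Finally, $X_1^Ty=\theta\mathbf 1+c^1+o(\|c^1\|)$, and $\mathbf 1^Tc^1\ge0$ gives (10). ∎

The next lemma is a necessary condition in terms of
$$T=\sup_{W\in\mathcal W}\frac{g^Ty_W}{L\sqrt k}.$$

**Lemma 2.** *Suppose that w.h.p. $\omega=O(L\sqrt k)$ and $T\le z$, for a constant $0\le z<\sqrt{1-\alpha}$. Then w.h.p. $s$ is not attainable.*

*Proof.* By (4), and by (6) applied conditionally on $Y$, we have $\sup_W\|X_1^Ty_W\|=O(L\sqrt k)$ w.h.p. Suppose that (5) holds. Then (10) and (8) give $\|\eta\|=O(L\sqrt k)$ and
$$\theta=g^Ty/\sqrt k-\mathbf 1^T\eta/k\le(z+o(1))L,\qquad\|r-y\|=O(L\sqrt{k/n})=o(1).$$
So $r/\|r\|$ belongs to the set $\mathcal T$ of unit vectors within distance $CL\sqrt{k/n}$ of $\{y_W\}$. This set depends only on $Y$ and has width $O(L\sqrt k)=p^{\alpha/2+o(1)}$.

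Choose $z<z'<\sqrt{1-\alpha}$ and apply (7) with $H=X_2$ and $x=z'L$. The number $K$ of coordinates of $\Gamma$ above $x+1$ is binomial with mean $p^{1-z'^2+o(1)}$. The maximum on the right of (7) is at least $\sqrt K$ if $K>0$, and at least $-x$ always. Since $1-z'^2>\alpha$, the right side tends to infinity.

By concentration, the infimum on the left is positive w.h.p. Hence $\|X_2^Tt\|_\infty>z'L$ for all $t\in\mathcal T$, which contradicts $\|c^2\|_\infty\le\theta$. ∎

For the converse we need a statement that does not involve the model. A rotation invariant family that is much wider than $\sqrt M$ can get rid of $M$ bad coordinates.

**Lemma 3.** *For $i=1,2$, let $N_i\le p$ and let $I_i$ be a closed interval that meets $[-\log p,\log p]$. Let $\mathcal F$ be a random finite family of pairs $(c^1,c^2)\in\mathbb R^{N_1}\times\mathbb R^{N_2}$. Assume that its law is unchanged when fixed orthogonal maps $O_1,O_2$ that fix $\mathbf 1$ are applied to all members. Let $U_i$ be uniform on the unit sphere of $\mathbf 1^\perp\subset\mathbb R^{N_i}$, with $U_1,U_2,\mathcal F$ independent.*

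*Let $M\ge1$ and let $\kappa>0$ be a constant. Suppose that w.h.p. some member satisfies, for both $i$:*

1. *$\|c^i\|_\infty\le\log p$;*
2. *at most $M$ coordinates of $c^i$ lie outside $I_i$;*
3. *$U_i^Tc^i\ge\sqrt M\,p^{2\kappa}$.*

*Then w.h.p. some member has, for both $i$, all coordinates of $c^i$ within distance 1 of $I_i$.*

*Proof.* Conditions 1 and 3 imply $M/N_i\le p^{-4\kappa}\log^2p$.

*A common correction.* Give a member that satisfies 1–3 the label $(d^1,d^2,x_1,x_2)$. Here $x_i=\lceil U_i^Tc^i\rceil$, and $d^i$ is the smallest displacement that moves $c^i$ into $I_i^{N_i}$, rounded coordinatewise to the nearest integer. It has at most $M$ nonzero entries, each of size $O(\log p)$. There are at most $e^{CM\log p}$ labels.

Condition on $\mathcal F$. W.h.p. the hypothesis has conditional probability at least $1/2$. Hence one label, determined by $\mathcal F$, occurs for all $(U_1,U_2)$ in a set $B$ of measure at least $e^{-CM\log p}/2$. Fix this label.

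By concentration, a uniform pair is w.h.p. within distance $O(\sqrt{M\log p})$ of $B$ in the product metric. The same is true for independent $U_1',U_2'$ that are uniform on great subspheres of codimension at most two, since normalised projection moves a uniform pair by $O_P(1)$. As $\|c^i\|\le\sqrt{N_i}\log p$, there is then w.h.p. a member satisfying condition 1, with corrections $d^1,d^2$, such that
$$U_i'^Tc^i=x_i+O(\sqrt M\log^{3/2}p)=x_i(1+o(p^{-\kappa})).\tag{11}$$

*A small rotation.* We make the following construction independently in the two blocks and drop the index $i$. Let $\mathcal H=\mathbf 1^\perp$ if $N$ is odd. If $N$ is even, let $\mathcal H$ be the orthogonal complement of $\mathbf 1$ and $(1,-1,\dots,1,-1)$. Then $\mathcal H$ has even dimension, and its projection $\Pi$ satisfies $\|f-\Pi f\|_\infty\le2\|f\|_1/N$. Repeating the pattern $(1,1,-1,-1)$ and padding with zeros gives a unit vector $e\in\mathcal H$ with $\|e\|_\infty\le2/\sqrt N$.

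Let $J$ be a uniformly random skew-symmetric orthogonal map of $\mathcal H$, extended by zero and independent of $\mathcal F$. Put $\delta=p^{-\kappa}$ and
$$R=I-\Pi+\sqrt{1-\delta^2}\,\Pi+\delta J.$$
This map is orthogonal and fixes $\mathbf 1$. The rotated family therefore has the same law as $\mathcal F$, and it suffices to prove the conclusion for it.

For large $p$ we have $\|d\|\le\delta x$. So there is $t\in[0,2\delta x]$ such that $v=(\Pi d+te)/(\delta x)$ is a unit vector. Given $\mathcal F$, the vector $U'=-Jv$ is uniform on the unit sphere of $\mathcal H\cap v^\perp$. Choose the first member as in (11). This choice depends on the two maps $J$ only through $U_1',U_2'$.

Let $c^\perp$ be the projection of $c$ on $\mathcal H\cap\{v,U'\}^\perp$. Since $JU'=v$,
$$Jc=(U'^Tc)\,v-(v^Tc)\,U'+Jc^\perp.$$
Given $\mathcal F,U_1',U_2'$, the vector $Jc^\perp$ is uniform on a sphere of radius at most $\|c\|$ in a subspace of dimension at least $N-5$. A uniform unit vector in such a subspace has sup-norm $O(\sqrt{\log p/N})$ w.h.p., and this also applies to $U'$. The last two terms therefore have sup-norm $O(\log^{3/2}p)$. By (11), in sup-norm,
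$$Rc=c+(1+o(\delta))(\Pi d+te)+O(\delta\log^{3/2}p).$$
Also $\|te\|_\infty=O(\delta\log p)$ and $\|\Pi d-d\|_\infty=O(M\log p/N)$. Hence $\|Rc-c-d\|_\infty\to0$. Every coordinate of $c+d$ is within $1/2$ of $I$. ∎

**Lemma 4.** *Let $0\le\mu\le\alpha$, $\gamma>\sqrt{\alpha-\mu}$ and $z>\gamma+\sqrt{1-\mu}$ be constants. Let $\mathcal W_0\subset\mathcal W$ be a finite set determined by $(Y,g)$, whose vectors $y_W$ have width $\omega_0$ and span a space of dimension $d_0$. Suppose that w.h.p. $\mathcal W_0$ is nonempty and $g^Ty_W\ge zL\sqrt k$ on $\mathcal W_0$. If $\mu>0$, suppose also that w.h.p.*
$$p^{\mu/2-o(1)}\le\omega_0=O(L\sqrt k),\qquad\omega_0\ge5\gamma L\sqrt{kd_0/n}.\tag{12}$$
*Then w.h.p. $s$ is attainable.*

*Proof.* For $W\in\mathcal W_0$ take $\theta=g^Ty/\sqrt k-\gamma L\ge(z-\gamma)L$, so that $\eta=\gamma L\mathbf 1+X_\circ^Ty$. The resulting pairs $(c^1,c^2)$ form a rotation invariant family. Put
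$$I_1=[2,\infty),\qquad I_2=[-(z-\gamma)L+2,\ (z-\gamma)L-2].$$
The conclusion of Lemma 3 implies (5) with strict inequalities. We first assume $\mu>0$ and verify the hypothesis of that lemma.

*Choice of a member.* Given $Y,g,U_1,U_2$, the vectors $h_i=X_iU_i$ are independent and standard Gaussian. With $\delta=1/\log p$, so are
$$h=\delta h_1+\sqrt{1-\delta^2}\,h_2,\qquad h'=\sqrt{1-\delta^2}\,h_1-\delta h_2.$$
Choose $W\in\mathcal W_0$ to maximise $h^Ty_W$. It depends on $h$ only through $Qh$, where $Q$ projects on the span of these $y_W$. We have $h^Ty=\omega_0+O_P(1)$ and $h'^Ty=O_P(1)$.

The matrix $X_\circ-\delta hU_1^T$ is conditionally independent of $h$ and has independent Gaussian rows with covariance at most $I$. Therefore
$$\|X_\circ^Ty\|\le(1+o(1))\sqrt k+O_P(1),\qquad\|X_\circ^TAg\|=O_P(\delta n+\sqrt{kn})=o_P(n/L).$$
By Lemma 1, the coordinates of $c^1$ have mean $(\gamma+o_P(1))L$, and
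$$\|c^1_\circ\|\le(1+o_P(1))\sqrt k+O_P(1),\qquad\|r-y\|\le(2+o_P(1))\gamma L\sqrt{k/n}.\tag{13}$$

*Condition 3.* Let $b^-$ minimise $\frac12b^TGb-b^T\eta$ over $b\perp U_1$, and put $r^-=y-AX_1b^-$. The bound on $\|r-y\|$ in (13) also holds for $r^-$. The vector $\eta-Gb^-=X_1^Tr^--\theta\mathbf 1$ is parallel to $U_1$, so it equals $(h_1^Tr^-)U_1$. Hence
$$U_1^Tc^1=\tau\,(U_1^TG^{-1}U_1)\,h_1^Tr^-=(1+o_P(1))\,h_1^Tr^-.$$
Now $r^-$ depends on $(h_1,h_2)$ only through $Qh$, and $h_1=\delta h+\sqrt{1-\delta^2}\,h'$. Thus $h_1^Tr^-=\delta(Qh)^Tr^-+O_P(1)$. Since $d_0\ge\omega_0^2\to\infty$, we have $\|Qh\|=(1+o_P(1))\sqrt{d_0}$. By (12) and (13), w.h.p.
$$(Qh)^Tr^-\ge h^Ty-\|Qh\|\,\|r^--y\|\ge\omega_0/2.$$
Similarly, $r$ depends on $h_2$ only through $Qh_2$, so w.h.p.
$$U_2^Tc^2=h_2^Ty+(Qh_2)^T(r-y)+O_P(1)\in[\omega_0/2,\,2\omega_0].$$
Both inner products $U_i^Tc^i$ are therefore at least $p^{\mu/2-o(1)}$.

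*Conditions 1 and 2.* Replacing $(X_1,U_1)$ by $(X_1O_1,O_1^TU_1)$ does not change $W$. So the direction of $c^1_\circ$ is uniform in $\mathbf 1^\perp$. Each coordinate of this direction exceeds $x/\sqrt{k-1}$ in absolute value with probability at most $2e^{-x^2/2}$. By (13) and Markov's inequality, w.h.p. $\|c^1\|_\infty=O(L)$ and at most $p^{\alpha-\gamma^2+o(1)}$ coordinates lie outside $I_1$.

Next, $c^2=(h_2^Tr)U_2+\|r\|(I-U_2U_2^T)\Gamma$ for a standard Gaussian vector $\Gamma$. This differs from $\|r\|\Gamma$ by $O_P(\omega_0L/\sqrt p)=o_P(1)$ in sup-norm, and $\|r\|=1+o_P(1)$. So w.h.p. $\|c^2\|_\infty=O(L)$ and at most $p^{1-(z-\gamma)^2+o(1)}$ coordinates lie outside $I_2$.

Both exponents are below $\mu-5\kappa$ for some $0<\kappa<\mu/5$. Lemma 3 applies with $M=p^{\mu-5\kappa}$.

If $\mu=0$, take the first member of $\mathcal W_0$. It is independent of $X_\circ$ and $X_2$, so (13) and the two counts hold with the terms involving $U_i$ omitted. Both exponents are now negative, and w.h.p. there is nothing to repair. ∎

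## 4 Selection of weights

We begin with a response that carries no information about the regressors. Conditioning on it, we may regard it as fixed.

**Theorem 1.** *Assume (A1)–(A3), let $Y\ne0$ be a fixed vector, and let $\epsilon>0$ be a constant.*

- *(a) If $\omega^2\ge(2+\epsilon)k\log(p/k)$, then w.h.p. $s$ is attainable.*
- *(b) If $\omega^2\le(2-\epsilon)k\log(p/k)$, then w.h.p. $s$ is not attainable.*

*Proof.* We have $2k\log(p/k)=(1-\alpha+o(1))L^2k$ and $TL\sqrt k=\omega+O_P(1)$. Part (b) follows from Lemma 2.

For (a), note that adding one unit vector to a nonempty set of unit vectors raises its width by less than one. Hence $\mathcal W$ has a finite subset of width $\omega'=(z'+o(1))L\sqrt k$, for some constant $z'>\sqrt{1-\alpha}$. Choose $z$ and $\phi\in(0,\pi/2)$ with $\sqrt{1-\alpha}<z<z'\cos\phi$. Let $\mathcal W_0$ consist of the members of this subset with $g^Ty_W\ge zL\sqrt k$.

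Let $h$ be an independent standard Gaussian vector, and maximise $(g\cos\phi+h\sin\phi)^Ty_W$ over the finite subset. The maximiser is independent of $g\sin\phi-h\cos\phi$, so it satisfies
$$g^Ty=\omega'\cos\phi+O_P(1),\qquad h^Ty=\omega'\sin\phi+O_P(1).$$
It lies in $\mathcal W_0$ w.h.p. Concentration in $h$, given $g$, now shows that $\omega'\sin\phi-O_P(1)\le\omega_0\le\omega'$. Apply Lemma 4 with $\mu=\alpha$, $d_0\le n$, and $\gamma>0$ so small that $\gamma<z-\sqrt{1-\alpha}$ and $5\gamma<z'\sin\phi$. ∎

By symmetry and Markov's inequality, the fraction of all signed models of size $k$ that are attainable tends in probability to one in case (a) and to zero in case (b). For the full matrix of weights the threshold is explicit.

**Corollary 1.** *In Theorem 1, let $\mathcal W$ contain all positive definite matrices. Suppose that $Z$ has rank $q$, that $q\to\infty$ and $q=o(n)$, and that $\|PY\|/\|Y\|\to\rho\in(0,1)$. Then the threshold is*
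$$q\,\frac{1-\rho}{1+\rho}=2k\log(p/k).$$

*Proof.* Take $\|Y\|=1$ and put $Y_1=(I-P)Y$. On the column space of $Z$, the matrix $2A-I$ ranges over all symmetric matrices of norm less than one. So $AY_1$ fills the open ball with diameter $[0,Y_1]$, as in the ellipsoid bound of [18]. Equivalently,
$$AY=PY+xY_1+v,\qquad v\perp Y_1,\qquad\|v\|^2<x(1-x)\|Y_1\|^2,$$
with $v$ in that column space. The first two terms contribute $O(1)$ to the width. Hence $\omega^2/q$ and $\sup\|v\|^2/\|AY\|^2$ have the same limit,
$$\max_{0\le x\le1}\frac{x(1-x)(1-\rho^2)}{\rho^2+x(1-\rho^2)}=\frac{1-\rho}{1+\rho},$$
attained at $x=\rho/(1+\rho)$. ∎

We now allow a signal and bound what $m$ weights can achieve.

**Theorem 2.** *Assume (A1), (A2) and $\|V\|\le\sigma^2p^{O(1)}$. Let $\mathcal W$ be family (2) with $|\log w_i|\le p$, where $m=p^{\mu+o(1)}$ and $0\le\mu<\alpha$. If*
$$\zeta<\sqrt{1-\mu}+\sqrt{\alpha-\mu},$$
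*then w.h.p. $s$ is not attainable.*

*Proof.* By (3), for each constant $C$ the matrices $A_W$ have a $p^{-C}$-net of size $e^{O(m\log p)}=e^{o(k)}$. This is the only property of $\mathcal W$ that we use, and it implies (A3).

W.h.p. we have $\|X\|\le3\sqrt p$, $G\succeq nI/3$ for all $W$, and $\|Y\|/\|AY\|\le\|Y\|/\|PY\|\le p^{O(1)}$. On this event, $X_1^Ty$, $c^1$ and $c^2$ are $p^{O(1)}$-Lipschitz in $(A,\theta)$ for $\theta\le(\zeta+1)L$. We take $C$ large enough to make the discretisation error $o(1)$.

By (4), concentration and a union bound, w.h.p. every point of the net satisfies
$$|g^Ty|\le(\zeta+o(1))L\sqrt k,\qquad\|X_\circ^Ty\|=(1+o(1))\sqrt k,\qquad\|X_\circ^TAg\|\le3\sqrt{kn}.\tag{14}$$
If (5) holds anywhere, then (10) and (14) give $\theta\le(\zeta+1)L$. Discretise this range of $\theta$ with spacing $p^{-C}$ as well. One of the $e^{O(m\log p)}$ resulting points then satisfies
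$$\min_jc_j^1\ge-1,\qquad\|c^2\|_\infty\le\theta+1.\tag{15}$$
At all these points, (14) and Lemma 1 give
$$\|r\|=1+o(1),\qquad\|c^1_\circ\|=(1+o(1))\sqrt k,\qquad\mathbf 1^Tc^1/k\le(\zeta+o(1))L-\theta.\tag{16}$$
It remains to show that, at a fixed point, (15) and (16) hold together with probability at most $\exp(-p^{\mu+c})$ for a constant $c>0$. Choose $0<\epsilon<\sqrt{\alpha-\mu}/3$ with $\zeta+3\epsilon<\sqrt{1-\mu}+\sqrt{\alpha-\mu}$.

Suppose that $\theta\le(\sqrt{1-\mu}-\epsilon)L$. Given $r$, the coordinates of $c^2$ are independent $\mathcal N(0,\|r\|^2)$. The probability is therefore at most
$$\exp\big(-p^{1-(\sqrt{1-\mu}-\epsilon)^2+o(1)}\big),$$
which is small enough.

Otherwise the mean of $c^1$ is at most $(\sqrt{\alpha-\mu}-2\epsilon+o(1))L$. By rotation invariance, the direction of $c^1_\circ$ can be written as $\Gamma_\circ/\|\Gamma_\circ\|$ with $\Gamma\sim\mathcal N(0,I_k)$. Except with probability $e^{-c'k}$, we have $|\mathbf 1^T\Gamma|\le k$ and $\|\Gamma\|\le(1+\epsilon/2)\sqrt k$. Then (15) and (16) force $\min_j\Gamma_j\ge-(\sqrt{\alpha-\mu}-\epsilon)L$. This has probability at most
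$$\exp\big(-p^{\alpha-(\sqrt{\alpha-\mu}-\epsilon)^2+o(1)}\big).$$
Both this bound and $e^{-c'k}$ are small enough, since $\alpha>\mu$. ∎

## 5 Random intercept model

### 5.1 Exact threshold

Consider $q$ groups of equal size $\ell=n/q\ge2$, with $1/\ell\to\nu\in[0,1/2]$. Let $Z$ be the matrix of group indicators and $D=\sigma_u^2I$, where $\sigma,\sigma_u>0$ are fixed. Divide the groups into $m$ equal strata with $q/m\to\infty$, and give each stratum its own weight $w_i\in(0,\infty)$ in (2). Then
$$A=P+\sum_{i=1}^ma_iP_i,\qquad a_i=\frac{w_i}{w_i+\ell}\in(0,1),$$
where $P_i$ projects on the span of the group indicators in stratum $i$. Put
$$\sigma_w^2=(1-\nu)\sigma^2,\qquad\sigma_b^2=\sigma_u^2+\nu\sigma^2,\qquad\iota=\lim\frac{\operatorname{tr}V^{-1}}n=\frac{(1-\nu)^2}{\sigma_w^2}+\frac{\nu^2}{\sigma_b^2}.$$
For a standard normal variable $\Gamma$, define
$$\Psi(\zeta,\chi)=\sup_a\frac{\zeta\,(1-\nu+\nu\,\mathrm Ea)/\sqrt\iota+\sigma_b\sqrt\chi\;\mathrm E[a\Gamma]}{\sqrt{\sigma_w^2+\sigma_b^2\,\mathrm Ea^2}},\tag{17}$$
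where $a=a(\Gamma)$ ranges over measurable functions with values in $[0,1]$.

**Theorem 3.** *Assume (A1) and (A2) in this model. Let $m=p^{\mu+o(1)}$ and $m/(2k\log p)\to\chi\in[0,\infty)$, so that $\mu\le\alpha$. If*
$$\Psi(\zeta,\chi)>\sqrt{1-\mu}+\sqrt{\alpha-\mu},$$
*then w.h.p. $s$ is attainable. If the strict reverse inequality holds, then w.h.p. it is not. Moreover,*
$$\Psi(\zeta,0)=\zeta,\qquad\Psi(0,\chi)^2=\chi\big(\Phi(t)-\tfrac12\big),$$
*where $\Phi$ is the normal distribution function and $t>0$ solves $\sigma_w^2t=\sigma_b^2\,\mathrm E(\Gamma-t)_+$.*

*Proof.* The identity $\Psi(\zeta,0)=\zeta$ is the Cauchy–Schwarz inequality, with equality at the constant $a=\nu\sigma^2/\sigma_b^2$.

For the second identity, let $a^*=\min(1,\Gamma_+/t)$ and $\kappa=\sigma_w^2/\sigma_b^2$. For $a\in[0,1]$ we have $a\Gamma\le taa^*+(\Gamma-t)_+$. Hence
$$\mathrm E[a\Gamma]\le t\,(\kappa+\mathrm E[aa^*])\le t\sqrt{\kappa+\mathrm Ea^2}\,\sqrt{\kappa+\mathrm Ea^{*2}},$$
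with equality at $a=a^*$. Integration by parts gives
$$t^2(\kappa+\mathrm Ea^{*2})=\mathrm E[\Gamma^2;0<\Gamma<t]+t\,\mathrm E[\Gamma;\Gamma>t]=\Phi(t)-\tfrac12.$$

*The limit of $T$.* Since $m=o(n)$, a grid in $(0,1)^m$ verifies (A3). Lemma 1 then gives $g^TAg=(1+o_P(1))\operatorname{tr}A$ uniformly. Because $q/m\to\infty$,
$$\|P\xi\|^2=n\sigma_w^2+o_P(n),\qquad\sum_i\big(\|P_i\xi\|-\sigma_b\sqrt{n/m}\big)^2=o_P(n).\tag{18}$$
Also $\|Y-\xi\|=O_P(L\sqrt k)=o_P(\sqrt n)$. The variables $\Gamma_i=g^TP_i\xi/\|P_i\xi\|$ are independent standard normals, and
$$g^TAY=\sqrt k\beta_*\,g^TAg+g^TP\xi+\sum_ia_i\|P_i\xi\|\,\Gamma_i.$$
It follows that, uniformly in the weights and up to $o_P(1)$, the quantity $g^Ty_W/(L\sqrt k)$ equals the ratio in (17) with expectations replaced by averages over the pairs $(a_i,\Gamma_i)$.

We claim that $T\to\Psi(\zeta,\chi)$ in probability. For $\chi=0$ this follows from Cauchy–Schwarz as above. For $\chi>0$ we have $m\to\infty$, and the choice $a_i=a(\Gamma_i)$ gives the lower bound. For the upper bound, couple the empirical law of the $\Gamma_i$ with the normal law at mean square distance $o_P(1)$. Replacing $a$ by $\mathrm E[a\mid\Gamma]$ then keeps the numerator and does not increase the denominator.

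*Failure.* If $\mu=\alpha$, use Lemma 2, since $\omega\le\sqrt{m+1}=O(L\sqrt k)$. If $\mu<\alpha$, then $\chi=0$ and $\Psi=\zeta$. The proof of Theorem 2 applies, with a grid in $(0,1)^m$ as the net.

*Success.* Choose $\gamma>\sqrt{\alpha-\mu}$ and $z$ with $\gamma+\sqrt{1-\mu}<z<\Psi$. Changing every $a_i$ by at most $\epsilon$ changes the empirical ratio by $O(\epsilon)$ w.h.p. Take a grid in $(0,1)^m$ with small constant spacing $\epsilon$. Let $\mathcal W_0$ consist of the vertices of a grid cell that contains the grid maximiser of $g^Ty_W$. Then w.h.p. $g^Ty_W\ge zL\sqrt k$ on $\mathcal W_0$.

Let $A^0$ correspond to the lowest vertex. Given $h$, raise exactly those $a_i$ with $h^TP_iY>0$. Since $\|A^0Y\|\le\|AY\|\le\|Y\|$,
$$h^Ty\ge\epsilon\sum_i\frac{(h^TP_iY)_+}{\|Y\|}-\frac{|h^TA^0Y|}{\|A^0Y\|}.$$
Taking the expectation over $h$ and using (18) gives $\omega_0\ge c\epsilon\sqrt m-1$ w.h.p. We also have $\omega_0^2\le d_0\le m+1$ and $L\sqrt{k/n}\to0$. Thus (12) holds when $\mu>0$, and Lemma 4 completes the proof. ∎

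### 5.2 Discussion

For $m=o(k\log p)$ the threshold is $\zeta=\sqrt{1-\mu}+\sqrt{\alpha-\mu}$, so Theorem 2 cannot be improved. This is the signal strength at which optimal thresholding makes about $p^\mu$ selection errors [9]. On the scale of exponents, each weight removes one error.

For $m$ of order $k\log p$, the weights can also replace the signal. A prescribed model becomes attainable from pure noise at
$$m=\frac{2k\log(p/k)}{\Phi(t)-1/2}.$$
This approaches $4k\log(p/k)$ as the random effects come to dominate the errors.

For comparison we record the limit for procedures that do not know the answer. The boundary is that of [8, 9], and the usual exchange argument carries it over to the LMM.

**Proposition 1.** *Assume (A1), (A2) and $0<\zeta<1+\sqrt\alpha$. Let the support be uniformly random among sets of size $k$, with positive effects. Then every procedure recovers it with probability tending to zero, even if $k$, $\beta_*$ and $V$ are known.*

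*Proof.* Maximum likelihood is optimal for this prior. Exchanging a relevant column $x_j$ for an irrelevant column $x_l$ increases the likelihood if
$$(x_l-x_j)^TV^{-1}\xi>\tfrac12\beta_*(x_l-x_j)^TV^{-1}(x_l-x_j).$$
We have $\operatorname{tr}V^{-1}/\|V^{-1}\|\ge n/2$ and $\log p=o(n)$. So w.h.p. the right side is $(\zeta+o(1))L\sqrt{\operatorname{tr}V^{-1}}$ for all pairs. Given $\xi$, the variables $x_i^TV^{-1}\xi$ are independent centred normals with variance $(1+o_P(1))\operatorname{tr}V^{-1}$. The largest left side is therefore $(1+\sqrt\alpha+o_P(1))L\sqrt{\operatorname{tr}V^{-1}}$, and w.h.p. some exchange increases the likelihood. ∎

Suppose now that $\mu>0$ in Theorem 3 and
$$\sqrt{1-\mu}+\sqrt{\alpha-\mu}<\zeta<1+\sqrt\alpha.$$
Then weights that select exactly the true model exist w.h.p., yet for a random support no rule based on the data finds them, whatever its computing time. In this range, a comparison that credits each method with its best parameters overstates the value of the additional weights.

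## 6 Conclusion

In Section 3 we reduced attainability to the geometry of the residuals $A_WY$, without assuming convexity. In Section 4 this gave the sharp threshold $\omega^2=2k\log(p/k)$ on pure noise, and we bounded what $m$ weights can achieve with a signal. In Section 5 we showed that the bound is attained with random intercepts, and found the threshold there for all $m=O(k\log p)$.

The results are asymptotic. They assume independent Gaussian regressors, effects of equal size, $q\le n/2$ and $k\log p=o(n)$. They do not cover the case $q>n$ of [1]. Nor do they suggest that its simulations, which tune at most three weights, are inflated: for bounded $m$, the threshold in Theorem 3 coincides with the limit in Proposition 1.
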